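# Ackermannian Lower Bounds for Online Learning of Decision Trees with Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling Decision Trees (TSDT) and its cheaper variant Fast-TSDT learn optimal Decision Trees from a data stream by Monte Carlo Tree Search. Their authors gave an almost sure convergence theorem and asked for PAC bounds. We prove that Fast-TSDT admits no primitive recursive PAC bound. This holds at constant accuracy, for every batch size, on noiseless problems with two attributes. A second construction gives it at constant failure probability. The cause is the reuse of samples between trees that have nodes in common. We also prove an upper bound whose level in the Ackermann hierarchy is optimal up to a constant factor. For TSDT, which differs only in its Backpropagation step, a tower of exponentials always suffices.

## 1 INTRODUCTION

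Online Decision Tree (DT) learners usually split greedily, and they can end far from the best trade-off between accuracy and size. Chaouki, Read and Bifet (2024) replace greedy growth with Monte Carlo Tree Search (MCTS) under a Thompson Sampling policy. Their first algorithm, TSDT, backs up a Normal approximation of the maximum over the children. Their second, Fast-TSDT, copies the posterior of the best child, and it performs better in their experiments. To save data, both keep a single copy of each DT node, whose counters serve every tree containing it.

The optimality guarantee for these algorithms is asymptotic, and finite-time bounds are the main question left open. The statistical problem is easy: on a domain of size $n$, penalised empirical risk minimisation finds an $\varepsilon$-optimal tree from $O((n+\log(1/\delta))/\varepsilon^2)$ samples.

We show that the worst-case time of Fast-TSDT grows like the Ackermann function. When the algorithm revisits an unpromising branch, the shared counters hand that branch the data gathered elsewhere in the meantime. Its posterior variance collapses, although the trees below it are still unexplored. Each visit therefore postpones the next by a function of the *current time*. Nesting such branches iterates that function.

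## 2 RELATED WORK

The closest lower bound is due to Coquelin and Munos (2007), with a corrected proof by Orseau and Munos (2024). UCT can need a tower of exponentials, of height linear in the depth, on a chain of deceptive choices. We borrow their plan of comparing visit counts at successive choices. There, each choice adds one exponential. Here, each adds one level of the Ackermann hierarchy. We know of no earlier Ackermannian lower bound for a Thompson Sampling tree search.

Normal max-backups come from Clark (1961) and Tesauro et al. (2010). Greshler et al. (2024) prove a Bayesian regret bound for tree search with exact posteriors. Phan et al. (2019) show that approximate posteriors can give Thompson Sampling linear regret. Saffidine et al. (2012) and Czech et al. (2020) describe how sharing statistics between transpositions can mislead MCTS. Our results quantify such an effect in an algorithm that still converges.

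## 3 PROBLEM FORMULATION

Samples $(X,Y)$ are i.i.d. with $Y\in\{0,1\}$. The input has $q$ categorical attributes, each with at least two values. Every input has probability at least $1/n$, where $n\ge4$.

A *DT node* is a sequence of tests on distinct attributes. A *split* is a DT node together with an untested attribute, and it creates one child per value. Leaves predict their most likely label. For $\lambda\in(0,1]$ the objective is
$$h(T)=\mathbb P[T(X)=Y]-\lambda\cdot(\text{number of splits of }T).$$
A *Search Node* $u$ is a sequence of splits that builds a DT, and $h(u)$ is the objective of that DT. Its children append one split.

### 3.1 Posteriors

Each iteration simulates one Search Node on a fresh batch of $m$ samples. Following Section 4.4 of Chaouki et al., DT nodes are not copied. We take this to mean that each DT node has one set of counters, fed whenever the simulated tree contains it.

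Let $N_s(t)$ count the iterations up to $t$ whose simulated tree contains the split $s$. The *record* of $s$ consists of their batches and one inherited batch. Indeed, all splits of a DT node are created the first time that node is simulated, from the counters of that one batch. The one-leaf tree uses all batches.

For a leaf $l$, let $\alpha_l-1$ and $\beta_l-1$ count the right and wrong predictions of the running majority label in $l$, over the record of the split that created $l$. Let $\mu_l,\sigma_l^2$ be the mean and variance of $\mathrm{Beta}(\alpha_l,\beta_l)$. Let $\hat p(l)$ be the product of the empirical conditional frequencies along the branch, each taken from its split's record. The *own posterior* of $u$ is Normal with
$$\mu_u=\sum_l\hat p(l)\mu_l-\lambda\cdot(\text{number of splits}),\qquad \sigma_u^2=\sum_l\hat p(l)^2\sigma_l^2 .$$
The penalty is included in the mean, as the Bellman equation requires. Conventions for ties, first samples and empty nodes will not matter.

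### 3.2 The Algorithms

An iteration of Algorithm 1 of Chaouki et al. has four steps.

- **Selection.** Start at the root. At an expanded Search Node, the *options* are to stop, represented by its own posterior, or to move to a child, represented by the child's backed-up posterior. Draw independently from each and follow the largest draw. At an unexpanded Search Node, stop.
- **Simulation.** Observe a batch at the final Search Node and recompute its own posterior.
- **Expansion.** If it was unexpanded, *generate* its children and compute their own posteriors.
- **Backpropagation.** Update the backed-up posteriors along the path. An unexpanded Search Node backs up its own posterior.

TSDT merges the options two at a time, replacing each maximum by the Normal law with the same mean and variance. Fast-TSDT copies the option of largest mean. It therefore backs up at $u$ the own posterior of the *champion* $c(u)$: the generated descendant of $u$, possibly $u$ itself, with the largest mean. Both algorithms return the tree reached by following the largest means.

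## 4 THE CONVERGENCE TIME OF FAST-TSDT

Write $f^{(j)}$ for the $j$-fold iterate of $f$, and set
$$A_0(x)=2^x,\qquad A_{d+1}(x)=A_d^{(x+1)}(1).$$
Thus $A_1$ is a tower of exponentials, and every primitive recursive function is eventually dominated by some $A_d$. Below, $C$ is a large absolute constant that may vary between statements.

### 4.1 Constant accuracy

**Theorem 1.** *For every large $k$ there is a noiseless problem with two uniform attributes, of $8k$ and $16k$ values, and $\lambda=1/(32k)$, with the following property. Let $m\ge1$ and $r\ge\max(m,k^C)$ be integers. With probability at least $\exp(-2^{k^3}m^2r^3)$, every tree that Fast-TSDT generates in its first $A_{k-4}(r)$ iterations is at least $1/32$ below the optimum.*

Fix $m$ and take $r=\lceil k^C\rceil$. The domain size, $1/\lambda$ and the inverse failure probability are then primitive recursive in $k$, while the time is not. Hence **no primitive recursive function of $n,m,1/\lambda,1/\varepsilon,1/\delta$ is a PAC bound for Fast-TSDT**.

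Fixing $k$ and varying $r$ gives a rate. On a single problem, the error probability at time $t$ is at least $\exp(-O(A_{k-4}^{-1}(t)^3))$, which decays more slowly than $1/\log^*t$.

### 4.2 Constant failure probability

The event in Theorem 1 is rare. If we ask for an exactly optimal tree, the delay occurs with constant probability.

**Theorem 2.** *There is an absolute $c_0>0$ such that the following holds for every large $k$ and every $m\ge2^{Ck}$. On some problem with $k+3$ uniform attributes and $n,1/\lambda\le2^{Ck}$, Fast-TSDT generates no optimal tree in its first $A_{k-2}(m)$ iterations with probability at least $c_0$. Every suboptimal tree of this problem is at least $\lambda/m$ below the optimum.*

In this example the search makes one superfluous split at the start, and then finds every split of an optimal tree beneath it. To drop the superfluous split, it has to rebuild that tree in another branch. The data already gathered is what makes rebuilding so slow.

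### 4.3 Upper bounds

**Theorem 3.** *Let $D$ be the largest number of splits in a DT, let $\varepsilon,\delta\in(0,1)$, and put $x=\lceil(nm/(\varepsilon\delta))^C\rceil$. Each of the following holds with probability at least $1-\delta$.*

1. *Fast-TSDT returns an $\varepsilon$-optimal tree at every time $t\ge A_{2D+5}(x)$.*
2. *TSDT returns an $\varepsilon$-optimal tree at every time $t\ge A_1(2^x)$.*

Theorem 1 has $D=16k+1$, so the worst-case level for Fast-TSDT is $\Theta(D)$. TSDT stays primitive recursive because its backup retains a trace of the variance of every descendant.

## 5 CONCLUSIONS, LIMITATIONS AND FUTURE WORK

The convergence theorem for Fast-TSDT can be made quantitative, but only with an Ackermannian bound. This is a worst-case statement and does not conflict with the reported experiments.

The lower bounds depend on the sharing rule of Section 3.1, and we make no claim for implementations with private counters. We do not analyse the variance exponent or the leaf-by-leaf expansion used in those experiments. Two questions remain open. Can the delay occur with $\varepsilon$ and $\delta$ both constant? Can it be avoided by tuning $m$ to both?

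## A Table of Notations

| Symbol | Meaning |
|---|---|
| $B=n^{2n}$ | Bound on the number of Search Nodes and of splits |
| $\rho=2^{-n^3}$ | Lower bound on the probability of reaching a champion |
| $Q=2^{n^4}$ | Counting constant, at least $8B/\rho$ |
| $E(x)=2^{x^5}$, $g=E^{(q)}$ | Functions governing the growth of records |
| strength | Size in samples of the smallest record used by an own posterior, when it was computed |
| $\overline\Phi$ | Standard Normal tail; $\overline\Phi(z)\ge e^{-z^2}$ for $z\ge2$ |
| $s\wedge t$ | $\min(s,t)$ |

## B Proofs

### B.1 Preliminaries

A DT has at most $n$ leaves. A Selection makes at most $n$ choices, each among at most $n^2$ options.

A leaf with $j$ samples has $1/(4(j+2)^2)\le\sigma_l^2\le1/(4(j+2))$. Hence an own posterior computed by time $t$ has
$$\sigma\ge1/(8\sqrt n\,mt).\tag{1}$$
In Fast-TSDT, means differ by at most $n$. By requiring all competitors to fall below their means, we see that an option with standard deviation $\sigma$ is chosen with probability at least
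$$2^{-n^2}\overline\Phi(n/\sigma)\ge\exp(-2n^2/\sigma^2).\tag{2}$$
The option of largest mean is chosen with probability at least $2^{-n^2}$. Therefore
$$\text{a Selection that reaches }u\text{ ends at }c(u)\text{ with probability at least }\rho.\tag{3}$$

**Lemma 4.** *Let $\xi\in(0,1)$ and $r_0\ge(n/\xi)^C$. Under any Selection rule that does not see future batches, the following holds with probability at least $1-e^{-\sqrt{r_0}}$. Every own posterior of strength $r\ge r_0$ has $|\mu_u-h(u)|\le\xi$ and $\sigma_u^2\le n/r$, and it gives every node of its DT a weight $\hat p\ge1/(2n)$.*

*Proof of Lemma 4.* Whether a batch enters a record is decided before it is drawn. Each record is therefore an initial segment of an i.i.d. sequence. Put $\kappa=\xi/(20n)$. For every DT node $\eta$, every $j\ge r_0$ and every $i\ge\kappa r_0/(2n)$, require:

- The first $j$ samples of its record include $(1\pm\kappa)j\,\mathbb P[X\in\eta]$ samples in $\eta$.
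- The mean of the first $i$ labels in $\eta$ is within $\kappa$ of its expectation.
- The number of right predictions among the first $i$ is within $\kappa i$ of the sum of their conditional probabilities.

The Hoeffding–Azuma inequality and a union bound over $i$, $j$ and at most $nB$ nodes give the stated probability.

On this event a leaf has at least $r/(2n)$ samples, which gives the variance bound. After an initial fraction $\kappa$ of them, each prediction succeeds with probability within $2\kappa$ of the leaf's accuracy. So $\mu_l$ is within $5\kappa$ of that accuracy. Each weight is correct up to a factor $1\pm4q\kappa$, and $5\kappa+4q\kappa\le\xi$. ∎

### B.2 Counting detours

We consider Fast-TSDT, and $o(1)$ refers to $n\to\infty$. Fix a child $u_0$ of the root. By (1) and (2) it is almost surely visited infinitely often. After the first iteration, only these visits affect its subtree. **In B.2–B.4 we work in this subtree and count time in visits to $u_0$.** A lower bound on this clock is also one on the real clock.

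Suppose that a *rounded objective* $\tilde h$ satisfies $|h-\tilde h|\le\gamma/16$, and that its distinct values differ by at least $\gamma\ge n^{-3}$. Let $r_0\ge\max(m,n^C)$. We allow the first $t_0\le2Br_0$ Selections to be prescribed, and assume that every posterior held from then on has strength at least $r_0$. Lemma 4 gives $|\mu_u-\tilde h(u)|\le\gamma/8$. Conditional estimates that use Lemma 4 are applied up to the first time its conclusion fails.

Let $b(u)$ be the largest value of $\tilde h$ among the generated descendants of $u$. It is attained by $c(u)$. A move $u\to v$ is a *detour* if $b(v)<b(u)$ when it is made. A draw is a *fluke* if it is at least $\gamma/4$ from its mean. A detour needs a fluke in the draw from $c(u)$ or in the draw from $c(v)$.

By the Normal tail bound, for $r\ge r_0$ and from any point of an iteration,
$$\mathbb P[\text{the rest of it has a fluke from a posterior of strength}\ge r]\le2n^3e^{-\gamma^2r/(32n)}\le e^{-2\sqrt r}.\tag{4}$$

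We also use the following Chernoff bound. If trials succeed with conditional probability at least $\rho$ and at most $Bj$ can succeed, then more than $Qj$ trials occur with probability at most $e^{-Bj}$.

For example, call an iteration *$t$-stale* if it comes after time $t$ and visits a Search Node whose champion's posterior was computed by time $t$. By (3), it replaces one of at most $B$ such posteriors with probability at least $\rho$. So for any fixed times $t_j\ge t_0$, with probability at least $1-2e^{-B}$,
$$\text{for every }j\ge1,\text{ at most }Qj\text{ iterations are }t_j\text{-stale}.\tag{5}$$

Let $M_d^u(t)$ count the iterations in $(t_0,t]$ that reach $u$ and then make at least $d$ detours.

**Lemma 5.** *With probability $1-o(1)$, the following hold after time $t_0$, for all $u$ and $d$, all real $r\ge r_0$ and all integers $x\ge r_0$.*

*(a) In every detour $u\to v$, the champion $c(u)$ is expanded and the draw from $c(v)$ is a fluke. If all descendants attaining $b(u)$ are unexpanded, an iteration that reaches $u$ simulates one of them.*

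*(b) The first $e^{\sqrt r}$ iterations counted by $M_d^u$ have no fluke from a posterior of strength at least $r$ once they have reached $u$ and made $d$ detours.*

*(c) If $M_d^u(t)\le e^{\sqrt{r_0}}$, then $M_{d+1}^u(t)=0$. If $M_d^u(t)\le QE(x)^{12}$, then $M_{d+1}^u(t)\le Qx^{12}$.*

*(d) If $s$ splits a DT node created by $s'$, and $N_{s'}(t)\ge E(x)$, then $N_s(t)\ge x$. In particular, every posterior computed after time $g(x)$ has strength at least $x$.*

*Proof of Lemma 5.* It suffices to consider integer $r$. Call an iteration *$r$-weak* once it visits a Search Node whose champion has strength below $r$. Call it *open* once it visits one whose champion is unexpanded. A Search Node can be simulated at most $r$ times with strength below $r$, and once while unexpanded. By (3) and the Chernoff bound, with probability $1-o(1)$ there are at most $Q$ open iterations and, for every $r$, at most $Qr$ iterations that are $r$-weak.

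(a) By (4), the first $Q$ open iterations have no fluke after becoming open, except with probability $Qe^{-2\sqrt{r_0}}$. So wherever the champion is unexpanded, an option of largest rounded value is chosen. This proves both claims about expansion.

Similarly, the first $Q(r+1)$ iterations that become $(r+1)$-weak have no later fluke of strength at least $r$, except with probability $Q(r+1)e^{-2\sqrt r}$. These probabilities sum to $o(1)$. Taking $r$ to be the strength of $c(u)$ shows that the draw from $c(u)$ made at $u$ is never a fluke.

(b) By (4), the failure probability is at most $Bn\sum_{r\ge r_0}e^{-\sqrt r}=o(1)$.

(c) Suppose $M_d^u(t)\le e^{\sqrt r}$. By (a) and (b), every iteration counted by $M_{d+1}^u(t)$ is $r$-weak. There are none for $r=r_0$. For the second claim take $r=x^{12}$ and use $QE(x)^{12}\le e^{x^6}$.

(d) While $N_s<x$, the leaves below $s$ have at most $mx$ samples and total weight at least $1/(2n)$. Every posterior of a tree containing $s$ then has $\sigma\ge1/(12n^{3/2}mx)$.

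Each iteration counted by $N_{s'}$ visits a Search Node whose last split is $s'$. Discard the at most $t_0+B$ iterations that are prescribed or find that node unexpanded. By (2) and $m\le x$, each remaining one appends $s$ with probability at least $E(x)^{-1/2}$. Hence $E(x)/2$ such trials give $x$ successes except with probability $e^{-x}$. Sum over $s$ and $x$. The last claim follows by induction on depth, since the root split has $N_s(t)=t$. ∎

The next lemma turns each further detour into one level of the hierarchy.

**Lemma 6.** *With probability $1-o(1)$, the following holds for all $u$, $d_0$ and all times $\tau$. If $M_{d_0}^u(g(2^x)\wedge\tau)\le Qx^{12}$ for every integer $x\ge r_0$, then*
$$M_{d_0+d+1}^u\big(g(A_d(r_0))\wedge\tau\big)=0\qquad\text{for }0\le d\le n.$$

*Proof of Lemma 6.* We show by induction on $d$ that
$$M_{d_0+d}^u\big(g(A_d(x))\wedge\tau\big)\le Qx^{12}\qquad(x\ge r_0).\tag{6}$$
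The case $d=0$ is the hypothesis. Assume (6), and put $r_{j+1}=A_d(r_j)$ and $t_{j+1}=g(r_{j+1})$ for $j\ge0$. Then
$$M_{d_0+d}^u(t_{j+1}\wedge\tau)\le Qr_j^{12}\le e^{\sqrt{r_j}}.$$
For $j=0$, Lemma 5(c) gives the conclusion of the lemma for this $d$.

For $j\ge1$, consider an iteration in $(t_j,t_{j+1}\wedge\tau]$ counted by $M_{d_0+d+1}^u$. By Lemma 5(a,b), it visits a Search Node whose champion has strength below $r_j$. By Lemma 5(d), it is $t_j$-stale. So (5) gives
$$M_{d_0+d+1}^u(t_{x+1}\wedge\tau)\le\sum_{j\le x}Qj\le Qx^{12}.$$
Since $r_{x+1}\ge A_{d+1}(x)$, this proves (6) for $d+1$. We have used (5) for at most $n+1$ fixed sequences. ∎

### B.3 Proof of Theorem 1

**The problem.** Let $X$ be uniform on $[8k]\times[16k]$, so $n=128k^2$. In the *live* rows $X^{(1)}\le4k$, put $Y=X^{(1)}+X^{(2)}\bmod2$. In the other, *dead*, rows put $Y=X^{(1)}\bmod2$.

Every column is balanced, and splitting one gains exactly $\lambda$ in accuracy. So trees that do not start with $X^{(1)}$ have $h\le1/2$.

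Let $u_0$ split on $X^{(1)}$, so $h(u_0)=3/4-\lambda$. Its descendants are words of distinct rows. A word with $a$ live and $w$ dead letters has value $h(u_0)+(a-w)\lambda$. The optimum is $h(u_0)+4k\lambda$. Take $\tilde h=h$, $\gamma=\lambda$ and $r_0=r$.

**An unlucky start.** Call a word *free* if some prefix, possibly the whole word, has $w\ge a+k$. Call it *blocked* if it is not free and has $a=k$. Let $\mathcal G$ be the set of words with no blocked prefix.

Prescribe the following Simulations: $u_0$ once, each of its children $r$ times, and then each word of $\mathcal G$ once, in order of length. This takes $t_0\le2Br$ iterations. Afterwards exactly the words of $\mathcal G$ are expanded, and the other generated words are blocked. All stored own posteriors were computed in the last stage, so they have strength at least $r$.

Whatever the data, (1) and (2) show that the probabilities of the prescribed choices have product at least
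$$\exp(-128n^4m^2t_0^3)\ge2\exp(-2^{k^3}m^2r^3).$$
It therefore suffices to prove the conclusion with probability $1/2$ for the prescribed run.

**Every useful split is a detour.** Let $\tau$ be the first time a blocked word is simulated. Nothing new is generated between $t_0$ and $\tau$. We claim that during this period, a word $u\in\mathcal G$ that is not free and has $a$ live letters satisfies
$$b(u)=h(u_0)+(3k-a)\lambda .$$
To attain this value, append dead letters until $w=a+k$, and then all remaining live letters. Conversely, every free descendant has at least $a+k$ dead letters. Every other generated descendant has value at most $h(u_0)+k\lambda$, and $a<k$.

In particular, $b(u_0)$ is $k\lambda=1/32$ below the optimum. Moreover, each of the $k$ live letters on the way to a blocked word is a detour, so $M_k^{u_0}(\tau)\ge1$.

We have $M_0^{u_0}(g(2^x))\le g(2^x)\le E^{(3)}(x)$. Three applications of Lemma 5(c) give $M_3^{u_0}(g(2^x))\le Qx^{12}$. Lemma 6 with $d_0=3$ and $d=k-4$ now yields $\tau>A_{k-4}(r)$ with probability $1-o(1)$. ∎

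### B.4 Proof of Theorem 2

**The problem.** Put $L=8k$ and $J=64k$. The input $(U,V,W,Z_1,\dots,Z_k)$ is uniform on
$$\{0,1\}\times\{0,\dots,L+2\}\times[J]\times\{0,1\}^k.$$
Let $n$ be the size of this set and $\lambda=1/(nJ)$. Put $\mathbb P[Y=1\mid X=x]=(1+\nu(\{x\})/J)/2$, where $\nu$ is the following signed measure. Each mass is spread uniformly over the indicated set.

| Block $(U,V)$ | Mass of $\nu$ |
|---|---|
| $(0,L+2)$ | $1-1/m$ |
| $(1,L+1)$ | $1$ |
| $(1,i)$ for $1\le i\le L$ | $3/2$ on even $W$, and $-3/2$ on odd $W$ |
| $(1,0)$ | $L$ on $Z=1^k$, and $-L$ on each other value of $Z$ |
| all others | $-J$ at every point |

Then $h(T)=\mathbb P[Y=0]+\lambda\big(\sum_l\nu(l)^+-\text{number of splits}\big)$. The *gain* of a split is the increase in $\sum_l\nu(l)^+$. We name four kinds of split.

- The *lure* splits $\{U=0\}$ on $V$ and gains $1-1/m$.
- The *gate* splits $\{U=1\}$ on $V$ and gains $1$.
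- A *row split* splits a whole block $(1,i)$, $1\le i\le L$, on $W$ and gains $3/2$.
- A *prize* creates the leaf $\{U=1,V=0,Z=1^k\}$. It gains $L$, or $L+2^{-k}$ if it splits on $V$. A tree has at most one prize.

We check that all other splits gain little. The total positive mass is below $J$, so a DT node that does not test both $U$ and $V$ has $\nu<0$. Splitting a node that already tests $W$ gains at most $(4L+2)/J\le3/4$. Now suppose that the node does not test $W$, that the node or the split tests some $Z_i$, and that the split is not a prize. A split on $W$ gains at most half of $3/2$. Any other split has at most one positive child, of mass at most $1/2$. All remaining unnamed splits gain $0$, except splits on $U$ directly below a root split on $V$, which gain at most $1$.

Let $u_0$ split on $U$. If the root split is not on $U$, each row split is preceded by its own split of gain $0$, so $\sum_l\nu(l)^+$ minus the number of splits is at most $L+1$. With root split on $U$, the maximum is $3L/2-k-1>L+1$. It is attained exactly by adding the gate, all row splits, and a chain of $k$ splits on the $Z_i$ ending in a prize. **Every optimal Search Node therefore contains a prize and lies below $G=(u_0,\text{gate})$.**

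Define $\tilde h$ by replacing $1-1/m$ with $1$ in $\nu$. Take $\gamma=\lambda/n$, $r_0=m$ and $t_0=0$. The only suboptimal trees that maximise $\tilde h$ are optimal trees with the lure added, which proves the stated gap $\lambda/m$.

We measure $\tilde h$ and $b$ from $\tilde h(u_0)$ in units of $\lambda$, and call this the *score*. The lure and gate add $0$ to the score, and a row split adds $1/2$. We call these splits *safe*. Every other split below $u_0$, apart from a prize, adds at most $-1/4$, and we call it *losing*. Without a prize the score is at most $L/2$. The maximum score is $\beta=3L/2-k$.

**Step 1: the lure comes first.** We show that, with probability at least an absolute constant, iterations 2 and 3 simulate $(u_0,\text{lure})$ and $F=(u_0,\text{lure},\text{gate})$. This involves five own posteriors of score $0$. Three are computed in iteration 1 and two in iteration 2, from records of between $m$ and $3m$ samples.

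In each of these trees, leaves of total probability at least $1/3$ have accuracy in $[1/2,3/4]$. By the estimates in the proof of Lemma 4, such a leaf contributes $\Omega(\mathbb P[X\in l]/m)$ to the variance. So each variance is $\Omega(1/m)$.

Apart from the penalty and an error $O(n/m)$, each mean is an average, with empirical weights, of the fractions of right predictions in $\{U=0\}$ and $\{U=1\}$. In a balanced leaf, every prediction succeeds with probability $1/2$. Every other leaf here has margin at least $\lambda/2$, so by Hoeffding's inequality its running majority is wrong $O(\lambda^{-2})$ times in expectation. Thus the counts of right predictions differ in expectation by $n^{O(1)}$ from binomial counts with the true accuracies. By the inequalities of Markov and Chebyshev, all five means are within $O(m^{-1/2})$ of $\tilde h(u_0)$ with probability at least $0.9$. All implied constants are absolute.

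Three choices must go as required. Each involves at most three options of score $0$, and the required one beats the others with probability at least $\overline\Phi(O(1))/4$. Options of lower score win only through a fluke. This proves the claim.

We intersect this event with those of Lemmas 4–6 and with two more events of probability $1-o(1)$. One is (5) for the times in Step 4. The other follows from (3) and a Chernoff bound, simultaneously for all splits $s$ and all $t\ge e^{\sqrt m}$:
$$c(u_0)\text{ contains }s\text{ in all but }3L\text{ of the first }t\text{ iterations}\ \Longrightarrow\ N_s(t)\ge\rho t/4\ge\sqrt t.\tag{7}$$
The rest of the proof is deterministic. By Lemma 5(a), the iterations following the third add row splits below $F$ one at a time. Hence $b(u_0)=L/2$ at time $L+2$.

**Step 2: losing moves are detours.** Suppose that $u$ has split $\{U=1\}$ and that no prize has been generated below $u$. Let $\operatorname{cap}(u)$ be its score plus $1/2$ for each row split still available. Then $b(u)\le\operatorname{cap}(u)$. Safe splits preserve the cap and losing splits lower it.

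Consider the first losing move $u'\to v'$ made at or below $u$. Since $v'$ is unexpanded, this move is a detour, so $c(u')$ is expanded by Lemma 5(a). That champion was reached from $u$ by safe splits. It has no row split left, since such a child would score higher. Its score is therefore $\operatorname{cap}(u)$.

So no losing move is made at or below $u$ until $b(u)=\operatorname{cap}(u)$. In particular, every losing move from $u$ is a detour.

**Step 3: the first prize.** Let $t^*$ be the first time a prize is generated. Put $x_i=E^{(i)}(m)$ and $\bar t=x_{k-1}^2$.

Suppose $t^*>\bar t$. Then $c(u_0)$ contains the gate from time $3$ to $\bar t$, so $N_{\rm gate}(\bar t)\ge x_{k-1}$ by (7). Apply Lemma 5(d) along the chain $Z_1,\dots,Z_{k-1}$. Its last split has been simulated by time $\bar t$, and its first Simulation generated a prize. This contradiction shows $t^*\le\bar t$.

On the other hand, $k-1$ applications of Lemma 5(c) give $M_{k-1}^{u_0}(\bar t)\le Qm^{12}\le e^{\sqrt m}$. Hence $M_k^{u_0}(\bar t)=0$, and iteration $t^*$ makes at most $k-1$ detours.

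Let $y$ be the Search Node it simulates. If $y$ lacked the gate, it would have at least $k$ losing splits within $\{U=1\}$. All would be detours, because no row split is available after any of them. So $y$ contains the gate and $k-1$ losing chain splits, which are detours by Step 2.

There is no other losing split in $y$. One after the gate would be another detour. One before it would put the cap at the gate below $L/2=b(u_0)$, which also forces another detour.

The prize child of $y$ scores at least $L-k>L/2$, so it is the unique best Search Node. By Lemma 5(a), the next iterations add its missing row splits. Thus $b(u_0)=\beta$ by time $t^*+L$.

**Step 4: visits to $G$ are rare.** Let $\tau$ be the first time $t\ge3$ at which $b(G)=b(u_0)$ or a prize has been generated below $G$. In the iterations up to $\tau$, two facts hold.

- The champion $c(G)$ adds only safe splits to $u_0$. Before the first losing move below $G$, this holds because a losing child scores less than its parent. Afterwards it holds because $b(G)=L/2$.
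- Outside the first $L+2$ iterations and the $L$ iterations after $t^*$, the champion $c(u_0)$ contains every safe split. Indeed, it scores $L/2$ without a prize, or $\beta$. So it contains the gate and all row splits, with no losing split before the gate. Since it is not below $G$, it starts with the lure.

Put $t_1=e^{\sqrt m}$ and $t_{j+1}=\exp(t_j^{1/4})$. By these facts and (7), if the posterior of $c(G)$ was computed after $t_j$, it has strength at least $\sqrt{t_j}$.

Every visit to $G$ up to $\tau$ is a detour. Apply Lemma 5(a,b) with $u=u_0$ and $d=0$. There is no such visit up to $t_1$, and
$$\text{a visit in }(t_j,t_{j+1}\wedge\tau]\text{ requires the posterior of }c(G)\text{ to date from time at most }t_j.\tag{8}$$

While $b(G)<L/2$, the best Search Nodes below $G$ have a row split available, so they are unexpanded. Each visit therefore raises $b(G)$ by exactly $1/2$ and leaves a newly generated champion. By (8), each interval contains at most one such visit. Hence $b(G)<L/2$ up to time $t_L\wedge\tau$. Either way of reaching $\tau$ requires $b(G)\ge L/2$, so $\tau>t_L$.

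Since $t_{j+2}\ge E(t_j)$, we have $t_L\ge x_k\ge\bar t+L$. By Step 3, $b(u_0)=\beta>L/2$ from then on. Consequently, $\tau$ is exactly the first time a prize is generated below $G$.

**Step 5: conclusion.** By (8) and (5), $M_0^G(t_{x+1}\wedge\tau)\le Qx^2$. For $x\ge m$ we have
$$t_{x+1}\ge E^{(\lfloor x/2\rfloor)}(m)\ge g(2^x).$$
So Lemma 6 applies with $u=G$, $d_0=0$ and $d=k-2$. Iteration $\tau$ makes at least $k-1$ losing moves below $G$, all of them detours by Step 2. Therefore $\tau>A_{k-2}(m)$. No optimal tree is generated before $\tau$. ∎

### B.5 Proof of Theorem 3

We return to the real clock.

**Fast-TSDT.** Let $t\ge x$, and consider an option at a Search Node $u$ that is expanded by time $t$. Its posterior does not change until it is next chosen. By (1) and (2), each visit to $u$ chooses it with probability at least $e^{-t^3}$. So it is chosen within the next $E(t)$ visits, except with probability $e^{-t}$. With probability at least $1-\delta/2$, this holds for all options and all $t\ge x$.

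Regard stopping as a child one level deeper. We claim that every node at depth $j$ is visited in $(t,A_{2j+1}(t)]$, for every $t\ge x$. This is clear for $j=0$. If it holds for $u$, then $u$ is expanded by $t'=A_{2j+1}(t)$. Each of its options is then chosen by time
$$A_{2j+1}^{(E(t'))}(t')\le A_{2j+2}\big(E(t')+t'\big)\le A_{2j+2}^{(3)}(t)\le A_{2j+3}(t).$$

Thus every Search Node is simulated $x$ times by time $A_{2D+3}^{(x)}(x)\le A_{2D+5}(x)$. From then on all own posteriors have strength at least $x$. Lemma 4 with $\xi=\varepsilon/2$ shows that the champion of the root is $\varepsilon$-optimal.

**TSDT.** The whole Search Tree uses at most $B$ merges. Consider one with inputs $\mathcal N(\mu_i,\sigma_i^2)$, $i=1,2$, and put $\mu^*=\max_i\mu_i$. The output mean lies in $[\mu^*,\mu^*+\max_i\sigma_i]$. By the Gaussian Poincaré inequality, its variance is at most $\max_i\sigma_i^2$. Hence all means in the Search Tree differ by at most $2B$.

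The maximum of the two inputs is at most $\mu^*$ with probability at least $1/4$. It is at least $\mu^*+1$ with probability at least $\overline\Phi(3B/\sigma_i)$, for either $i$. Its variance is therefore at least $\overline\Phi(3B/\sigma_i)/4$. Put $y_0=2^{\lceil x/2\rceil}$. It follows that an input with $\sigma_i\ge1/y$, where $y\ge y_0$, gives an output with $\sigma\ge1/E(y)$.

Let $u$ be generated by time $t\ge y_0$. Until $u$ is next simulated, its own posterior has $\sigma\ge1/E(t)$ by (1). Every option on the way to it then has $\sigma\ge1/z$, where $z=E^{(B+1)}(t)$. So each iteration simulates $u$ with probability at least $\rho e^{-4nB^2z^2}\ge e^{-z^4}$. Except with probability $e^{-t}$, this happens by time $E^{(B+3)}(t)$.

A union bound over $u$ and $t$ costs at most $\delta/2$. Every Search Node is then generated and simulated $y_0$ times by time
$$E^{((B+3)(D+y_0))}(y_0)\le A_1(2^x).$$
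From then on, Lemma 4 gives $|\mu_u-h(u)|\le\varepsilon/4$ and $\sigma_u\le\varepsilon/(2nB)$ for all $u$. Each backed-up mean exceeds the largest own mean below it by between $0$ and $\varepsilon/(2n)$. The final descent makes at most $n$ choices, so it loses at most $\varepsilon/2$ in own mean. The returned tree is therefore $\varepsilon$-optimal. ∎
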